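\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}_{*}}
\newcommand{\Minf}{\mathcal{M}_{*}^{\infty}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}

\title{A short proof of the angle estimates for the\\ proximal point method for LP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Wang and Yu on the proximal point method for linear programming. The theorem states that one sufficiently long step solves the problem, and it estimates the descent of the objective and the number of iterations by an angle $\theta_{\min}$ attached to an asymptotic cone. We derive all three claims from one inequality for a single projection, and we identify the angle by one explicit perturbation. The proof uses neither duality nor an error bound, and it treats bounded and unbounded solution sets together. Moreover, it improves the factor $1-\cos\theta_{\min}$ in the estimates to the sharp factor $\sin^{2}\theta_{\min}$.
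\end{abstract}

\section{Introduction}

This paper is concerned with the linear programming (LP) problem
\begin{equation}\label{lp}
\min\ \{c^{T}x \mid x\in\Omega\},\qquad \Omega=\{x\in\R^{n}\mid Ax=b,\ x\ge 0\},
\end{equation}
whose solution set $X^{*}$ is assumed to be nonempty and whose optimal value is denoted by $f_{*}$. Given $x^{0}\in\R^{n}$ and step sizes $\alpha^{\sigma}>0$, the proximal point method computes
\begin{equation}\label{ppa}
x^{\sigma+1}=\arg\min_{x\in\Omega}\Big\{c^{T}x+\frac{1}{2\alpha^{\sigma}}\|x-x^{\sigma}\|^{2}\Big\}
=P_{\Omega}(x^{\sigma}-\alpha^{\sigma}c)
\end{equation}
for $\sigma=0,1,\dots$, where $P_{\Omega}$ is the Euclidean projection onto $\Omega$.

The finite termination of this method goes back to Polyak and Tretyakov \cite{PT}, Bertsekas \cite{Be} and Rockafellar \cite{Ro}; see also Luque \cite{Lu}. Ferris \cite{Fe} and Burke and Ferris \cite{BF} derived it from the weak sharpness of the solution set, which Mangasarian and Meyer \cite{MM} had established for LP. Termination in one long step is also well known \cite{Be,MM,Nu}. Bui et al.\ \cite{BBNT} studied it in Hilbert spaces, and Gonz\'alez-Sanz and Nutz \cite{GN} determined the exact threshold for polytopes.

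Wang and Yu \cite[Theorems 1 and 2]{WY} gave a geometric and quantitative form of these results. They considered the set $\M$ of the points that project into $X^{*}$ and showed that $-c$ is interior to its asymptotic cone $\Minf$. Then they estimated the descent of the objective and the number of iterations by the angle $\theta_{\min}$ between $-c$ and the boundary of $\Minf$. Theirs is the only earlier proof of these estimates that we know. It cuts $\Minf$ by planes through $c$, distinguishes four cases according to how a line meets $X^{*}$, and continues with separate arguments for the long step and for the descent. However, $\Minf$ need not be convex (Section \ref{ex2}), so the passage from the plane sections to the whole cone, and the translation of $\M$ along $\Minf$, need further justification.

For these reasons, we start from the normal cones at the \emph{nonoptimal} points and from their distance $\delta$ to $-c$. One inequality, tested at an optimal point and at the current iterate, gives both the long step and the descent. The long step in turn gives $-c\in\inte\Minf$. Finally, an explicit perturbation shows that $\delta=\|c\|\sin\theta_{\min}$. Apart from elementary facts about $\R^{n}$, the only result we quote is the variational characterization of a projection.

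The first ingredient is not new. That a small subgradient of a polyhedral convex function certifies optimality, which here means $\delta>0$, is the classical reason for finite termination \cite{Ro,Lu,Fe}. For $\|c\|=1$, the number $\delta$ is the sharpness constant used in \cite{BBNT}, and thresholds of the type (\ref{long}) below belong to the same line of work. What we add is the identification of $\delta$ with $\|c\|\sin\theta_{\min}$, and with it a short proof of the whole theorem of Wang and Yu with a better constant.

The paper is arranged as follows. Section \ref{sec2} proves the inequality for one projection. Section \ref{sec3} applies it to the two theorems of \cite{WY}. Section \ref{sec4} contains two examples, which are not needed for the proofs.

\section{An inequality for one projection}\label{sec2}

For $z\in\Omega$, the normal cone
\[
N_{\Omega}(z)=\{v\mid v^{T}(w-z)\le 0\ \text{for all } w\in\Omega\}
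\]
is closed, and
\begin{equation}\label{facts}
z=P_{\Omega}(y)\iff y-z\in N_{\Omega}(z),\qquad
z\in X^{*}\iff -c\in N_{\Omega}(z).
\end{equation}
The first equivalence is the characterization of the projection onto a closed convex set, and the second is the definition of optimality.

If $X^{*}=\Omega$, every point projects into $X^{*}$ and there is nothing to estimate. Hence we assume $X^{*}\ne\Omega$, so that $c\neq0$, and define
\[
K=\bigcup_{z\in\Omega\setminus X^{*}}N_{\Omega}(z),\qquad \delta=\dist(-c,K).
\]

\begin{proposition}\label{prop}
The set $K$ is closed and $\delta>0$. Moreover, let $x\in\R^{n}$, $\alpha>0$ and $z=P_{\Omega}(x-\alpha c)$. If $z\notin X^{*}$, then
\begin{equation}\label{key}
c^{T}w-c^{T}z\ \ge\ \delta\,(\alpha\delta-\|x-w\|)
\end{equation}
for every $w\in\Omega$ with $\|x-w\|\le\alpha\delta$.
\end{proposition}

\begin{proof}
Suppose that $z',z''\in\Omega$ have the same zero components. For every $w\in\Omega$ we have $z'+t(w-z'')\in\Omega$ for small $t>0$, and hence $N_{\Omega}(z')\subset N_{\Omega}(z'')$. By symmetry the two cones are equal. Thus $K$ is a finite union of closed cones, none of which contains $-c$ by (\ref{facts}). This proves the first claim.

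For the second claim, (\ref{facts}) gives $(x-z)/\alpha-c\in N_{\Omega}(z)\subset K$. Therefore $\|x-z\|\ge\alpha\delta$, and
\begin{align*}
\alpha\,c^{T}(w-z)&\ge (x-z)^{T}(w-z)\\
&\ge\|x-z\|\,(\|x-z\|-\|x-w\|)\ \ge\ \alpha\delta\,(\alpha\delta-\|x-w\|).\qedhere
\end{align*}
\end{proof}

For $w\in X^{*}$, the left side of (\ref{key}) would be negative and the right side nonnegative. Consequently,
\begin{equation}\label{long}
\dist(x,X^{*})\le\alpha\delta\quad\Longrightarrow\quad P_{\Omega}(x-\alpha c)\in X^{*}.
\end{equation}

\section{An application to the proximal point method}\label{sec3}

As in \cite{WY}, let
\[
\M=\bigcup_{x^{*}\in X^{*}}\big(x^{*}+N_{\Omega}(x^{*})\big)=\{y\mid P_{\Omega}(y)\in X^{*}\}.
\]
Its asymptotic cone $\Minf$ consists of all limits of sequences $y^{k}/t_{k}$ with $y^{k}\in\M$ and $t_{k}\to+\infty$ \cite{AT}. The angle of Wang and Yu is
\[
\theta_{\min}=\arccos\frac{\|P_{\bd\Minf}(-c)\|}{\|c\|},
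\]
where $P_{\bd\Minf}(-c)$ is any point of the boundary of $\Minf$ nearest to $-c$.

\begin{theorem}\label{th1}
We have $-c\in\inte\Minf$. Moreover, $\theta_{\min}$ is well defined, $0<\theta_{\min}\le\frac{\pi}{2}$, and $\delta=\|c\|\sin\theta_{\min}$.
\end{theorem}

\begin{proof}
Let $x^{*}\in X^{*}$, $\|h\|\le\delta$ and $t>0$. By (\ref{long}) with $x=x^{*}+th$ and $\alpha=t$, we have $x^{*}+t(h-c)\in\M$. Dividing by $t\to\infty$, we see that $\Minf$ contains the closed ball of radius $\delta$ about $-c$. In particular, $-c\in\inte\Minf$.

Next, we show that this ball touches the boundary. Since $K$ is closed, there are $z\in\Omega\setminus X^{*}$ and $v\in N_{\Omega}(z)$ with $\|v+c\|=\delta$. Let $e=(1,\dots,1)^{T}$ and
\[
q=\frac{2e^{T}z}{c^{T}z-f_{*}}\,c-e .
\]
For any $y\in\M$, put $x^{*}=P_{\Omega}(y)\in X^{*}$ and $d=z-x^{*}\ne0$. Then
\[
v^{T}d\ge0,\qquad (z-y)^{T}d\ge\|d\|^{2},\qquad q^{T}d=e^{T}(z+x^{*})\ge\|d\|,
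\]
because $v\in N_{\Omega}(z)$, $y-x^{*}\in N_{\Omega}(x^{*})$ and $z,x^{*}\ge0$, respectively. Taking the inner product with $d/\|d\|$, we obtain
\[
\Big\|v+\varepsilon q+\frac{z-y}{t}\Big\|\ge\varepsilon
\qquad\text{for all } y\in\M \text{ and } \varepsilon,t>0 .
\]
Since $z/t\to0$ as $t\to\infty$, it follows that $v+\varepsilon q\notin\Minf$ for every $\varepsilon>0$. Hence $v\in\bd\Minf$ and $\dist(-c,\bd\Minf)=\delta$.

Finally, let $u$ be any point of $\bd\Minf$ nearest to $-c$. The boundary of a cone is invariant under positive scaling, so $s=1$ minimizes $\|su+c\|^{2}$ over $s>0$. Thus $u^{T}(u+c)=0$ and $\|u\|^{2}=\|c\|^{2}-\delta^{2}$, which gives the claims on $\theta_{\min}$.
\end{proof}

\begin{theorem}\label{th2}
Let $x^{0}\in\R^{n}$ be arbitrary, and let $\{x^{\sigma}\}$ be generated by $(\ref{ppa})$.
\begin{enumerate}
\item[\rm(i)] If $\alpha^{0}\ge\bar\alpha=\dist(x^{0},X^{*})/(\|c\|\sin\theta_{\min})$, then $x^{1}\in X^{*}$.
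\item[\rm(ii)] If $x^{\sigma}\in\Omega$, which is automatic for $\sigma\ge1$, and $x^{\sigma+1}\notin X^{*}$, then
\[
c^{T}x^{\sigma}-c^{T}x^{\sigma+1}\ \ge\ \alpha^{\sigma}\|c\|^{2}\sin^{2}\theta_{\min}
\ \ge\ \alpha^{\sigma}(1-\cos\theta_{\min})\|c\|^{2}.
\]
\item[\rm(iii)] Let $p\ge-1$ be an integer with $x^{p+1}\in\Omega$, which is automatic for $p\ge0$. Then $x^{\kappa}\in X^{*}$ for every integer $\kappa\ge p+1$ such that
\begin{equation}\label{sum}
\sum_{\sigma=p+1}^{\kappa-1}\alpha^{\sigma}\ \ge\ \frac{c^{T}x^{p+1}-f_{*}}{\|c\|^{2}\sin^{2}\theta_{\min}} .
\end{equation}
In particular, if $\alpha^{\sigma}\ge\alpha>0$ for all $\sigma\ge p+1$, then $x^{\kappa}\in X^{*}$ for every
\[
\kappa\ \ge\ \Gamma=\left\lfloor\frac{c^{T}x^{p+1}-f_{*}}{\alpha(1-\cos\theta_{\min})\|c\|^{2}}+p+2\right\rfloor .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{th1}, and since $0\le\cos\theta_{\min}<1$,
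\begin{equation}\label{const}
\delta^{2}=(1-\cos^{2}\theta_{\min})\|c\|^{2}\ge(1-\cos\theta_{\min})\|c\|^{2}>0.
\end{equation}

(i) This is (\ref{long}) with $x=x^{0}$ and $\alpha=\alpha^{0}$.

(ii) This is (\ref{key}) with $w=x=x^{\sigma}$ and $\alpha=\alpha^{\sigma}$, followed by (\ref{const}).

(iii) Suppose that $x^{\kappa}\notin X^{*}$. By (\ref{long}), the successor of an optimal iterate is optimal, so no earlier iterate lies in $X^{*}$. Summing (ii) gives
\[
\delta^{2}\sum_{\sigma=p+1}^{\kappa-1}\alpha^{\sigma}\le c^{T}x^{p+1}-c^{T}x^{\kappa}<c^{T}x^{p+1}-f_{*},
\]
so (\ref{sum}) fails. For the last claim, $\kappa\ge\Gamma$ and (\ref{const}) give $(\kappa-p-1)\alpha\ge(c^{T}x^{p+1}-f_{*})/\delta^{2}$, which implies (\ref{sum}).
\end{proof}

The feasibility conditions in (ii) and (iii) are not written in the statement of \cite[Theorem 2]{WY}, although its proof uses them. They exclude only the cases $\sigma=0$ and $p=-1$ with $x^{0}\notin\Omega$. In these cases the estimates can fail, as shown next.

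\section{Examples}\label{sec4}

\subsection{Sharpness and infeasible starting points}

Let $\Omega=\{x\in\R^{2}\mid x_{1}+x_{2}=1,\ x\ge0\}$ and $c=(1,0)^{T}$. Then $X^{*}=\{(0,1)^{T}\}$, $K=\{v\mid v_{1}\ge v_{2}\}$, $\delta=1/\sqrt2$ and $\theta_{\min}=\pi/4$.

For $x^{0}=(1,0)^{T}$ we have $\bar\alpha=2$. If $\alpha^{0}<2$, then $x^{1}=(1-\alpha^{0}/2,\ \alpha^{0}/2)^{T}$ is not optimal, and the objective decreases by exactly $\alpha^{0}/2=\alpha^{0}\delta^{2}$. Thus the threshold in (i) and the factor $\sin^{2}\theta_{\min}$ in (ii) are both attained.

For the infeasible point $x^{0}=(0,-1)^{T}$ and $\alpha^{\sigma}\equiv1$, we obtain $x^{1}=(\frac12,\frac12)^{T}\notin X^{*}$. The objective increases from $0$ to $\frac12$, and the formula in (iii) with $p=-1$ would give $\Gamma=1$. Hence neither feasibility condition can be dropped.

\subsection{A nonconvex asymptotic cone}\label{ex2}

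Let $\Omega=\{x\in\R^{3}\mid e^{T}x=1,\ x\ge0\}$ and $c=(0,0,1)^{T}$. Here $X^{*}$ is a bounded edge, so $\Minf$ is the union of the normal cones along it:
\[
\Minf=\{u\mid u_{3}\le\max(u_{1},u_{2})\}.
\]
This cone is not convex. Moreover, $y=(2,-1,1)^{T}$ projects to $(1,0,0)^{T}\in X^{*}$ and $u=(-1,1,1)^{T}$ lies in $\Minf$, whereas $y+u$ projects to $(0,0,1)^{T}\notin X^{*}$. Thus $\M+\Minf\not\subset\M$. This is why we deduce Theorem \ref{th1} from the long step, reversing the order of the arguments in \cite{WY}.

\section{Conclusion}

In this paper, the theorem of Wang and Yu is reduced to the inequality (\ref{key}) and the identity $\delta=\|c\|\sin\theta_{\min}$. The inequality rests on the classical fact that a polyhedron has finitely many normal cones. The identity follows by moving a nearest nonoptimal normal vector in the explicit direction $q$. No uniqueness, boundedness or strict complementarity is assumed, and the guaranteed descent is larger than that in \cite{WY} by the factor $1+\cos\theta_{\min}$.

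\end{document}
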